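# Making Truthfulness the Only Equilibrium with Few Additional Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

Agencies that score applicants on self-reported features can use a small budget of audits to make honesty an equilibrium. That equilibrium need not be the one that is played. Widespread lying dilutes the audits. When the resource is scarce, it also raises the cutoff, which gives previously safe applicants a reason to lie.

We show that removing all dishonest behavior takes few additional audits. Fix any positive fine. If some policy with $B$ audits makes truthful reporting a Bayes-Nash equilibrium of top-$k$ allocation, then $B+O(\sqrt B)$ audits, performed in sequence, make it the only rationalizable behavior. This holds for every score function and all independent, finitely supported type distributions, and the overhead does not depend on the number of agents or resources. The transformation is exact and uses only simulation. For threshold allocation, one additional audit suffices once the fine is at least the value of the resource. Such guarantees fail for general allocation rules: under a rule that compares each score with the average, the required budget jumps from one to linear in the population. However, two additional audits suffice for every rank-based rule if the agency may collect sealed statements, discount fines slightly, and leave forfeited resources unassigned.

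## 1 Introduction

Housing, benefits and school seats are often allocated by a score that combines official records with the applicant's own statements. The agency can check only a few of those statements. Estornell, Das, and Vorobeychik (2021) model this problem with a hard budget of audits and a fine for detected lies. They study *threshold* allocation, where they show that uniform auditing of suspicious reports minimizes the incentive to lie, and *top-$k$* allocation, where they show that optimal auditing is NP-hard. Their main criterion is that no agent should want to lie when all the others are honest.

An agency also needs to know that the others will be honest. A policy that deters a lone liar can admit an equilibrium in which everyone claims to qualify, much like the tax riots of Bassetto and Phelan (2008). Making honesty a dominant strategy addresses this, but it can multiply the required budget by an unbounded factor. We ask how many audits are needed to make honesty the *only* outcome, compared with the number needed to make it *an* equilibrium.

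Earlier work on allocation with verification mostly optimizes over a single truthful equilibrium (Ben-Porath, Dekel, and Lipman 2014; Erlanson and Kleiner 2024). Bansal et al. (2026) make honesty weakly dominant in school choice, using up to one check per seat at each school decision. Das, Yu, and Zhang (2026) optimize against the worst equilibrium, for a continuum of agents whose benefits depend only on their own reports. The closest work is that of Chassang, Del Carpio, and Kapon (2022). They apply divide-and-conquer incentives (Segal 2003; Winter 2004) to tax collection, and show that enforcing in an announced order makes high collection the unique rationalizable outcome in a large population. Their taxpayers interact only through enforcement capacity. In top-$k$ allocation, a lie also changes how much other agents gain from lying, so protecting an agent's audit probability from dilution is not enough.

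We show that the right order neutralizes this second effect. Call the lowest score consistent with an agent's records its *floor*. Agents with higher floors are above that score whatever they report, so their exaggerations cannot reduce what the agent is guaranteed by honesty. We then convert an arbitrary incentive compatible policy into one in which no agent's audit depends on the claims of agents with higher floors. The conversion costs $O(\sqrt B)$ audits, because the records already determine the cutoff to within $O(\sqrt B)$ ranks on average. Together these steps give our main result, Theorem 2. The resulting policy uses audit outcomes in only one way: it stops working down its list at the first lie. Without that option, our bound is larger by a factor of $1+1/c$, where $c$ is the fine.

For threshold allocation we prove an overhead of $\lceil 1/c\rceil$ audits, which is optimal for $c\ge1$. We also give a monotone allocation rule for which the overhead is unbounded, a two-audit bound for a richer reporting process, and a simple policy that needs no probabilities and allows correlated types.

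## 2 Preliminaries

We use the model of Estornell, Das, and Vorobeychik (2021) with discrete features. There are $n$ agents. Agent $i$ has a type $a_i=(x_i,z_i)$ in a finite set, where $x_i$ is known to the principal and $z_i$ is self-reported. Types are independent, with distributions $D_i$ that need not be identical. Each agent knows only its own type. We write $\mathcal A$ for the true profile, $\mathcal A'$ for the reported profile, and $X=(x_1,\dots,x_n)$. A report $(x_i,z_i')$ outside the support of $D_i$ is a *sure-lie*.

A function $f$ scores the reports. **Threshold allocation** serves every agent scoring at least $\theta$. **Top-$k$ allocation**, with $1\le k<n$, serves the $k$ highest scorers. Ties are broken by a fixed public order, so after a small agent-specific perturbation we may assume that different agents have no possible score in common. Let $s_i$ be the score of agent $i$, and let $\alpha_i(\mathcal A')\in\{0,1\}$ be its allocation before audits.

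The resource is worth $1$. An audited liar is disqualified and pays a fine $c>0$. In top-$k$ allocation, the resources go to the highest scorers who remain. We also allow a direct cost $\varepsilon\ge0$ of lying, with $\varepsilon=0$ as the main case. *Gross* payoffs exclude this cost.

A policy with budget $B$, a positive integer, never audits more than $B$ agents. It is *nonadaptive* if it chooses a random set from the reports alone, as in the original model. A *sequential* policy may also use the outcomes of earlier audits. By systematic sampling, any vector in $[0,1]^n$ with sum at most $B$ can be realized as the inclusion probabilities of a random set of size at most $B$.

**Definition 1 ($\varepsilon$-BNIC).** A policy is *$\varepsilon$-Bayes-Nash incentive compatible* if no type can increase its expected gross payoff by more than $\varepsilon$ by lying when all other agents are truthful. We write BNIC when $\varepsilon=0$.

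**Definition 2 (Uniquely truthful).** Start with all pairs of a type and a report. A *conjecture* of agent $i$ is a joint distribution over the other agents' types and reports that agrees with the prior on types and uses only remaining pairs. In each round, delete every pair whose report is not a best response of that type to any conjecture. A policy is *uniquely truthful* if exactly the truthful pairs survive.

This is interim correlated rationalizability (Dekel, Fudenberg, and Morris 2007). Every report used in a Bayes-Nash equilibrium survives. Hence it suffices to delete all lies, and under a uniquely truthful policy honesty is the only equilibrium, pure or mixed.

**Definition 3 (Floor).** Given $x_i$, the *minimum type* $a_i^*$ is a lowest-scoring type $(x_i,z)$ in the support of $D_i$. Its score $m_i=m_i(x_i)$ is the *floor* of agent $i$. We write $j\prec i$ if $m_j<m_i$.

Let $\phi_i(\mathcal A)$ be the probability that a policy $\phi$ audits $i$ when $\mathcal A$ is truthfully reported. The same probability applies if $\mathcal A$ is reported and only $i$ is lying, because the lie is invisible until $i$ is audited. Define
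$$
\underline w_i(x_i)=\mathbb E[\alpha_i(a_i^*,\mathcal A_{-i})],\qquad
L_i^\phi(a_i)=\mathbb E\big[\alpha_i(\mathcal A)-(\alpha_i(\mathcal A)+c)\phi_i(\mathcal A)\,\big|\,a_i\big].
$$
These are the truthful payoff of the minimum type and the gross payoff from falsely reporting $a_i$. Every $\varepsilon$-BNIC policy therefore satisfies
$$
L_i^\phi(a_i)\le \underline w_i(x_i)+\varepsilon\qquad\text{for all $i$ and all $a_i$ in the support of $D_i$.}\tag{1}
$$
For $a_i=a_i^*$ the inequality holds automatically.

We first record why neither uniform auditing nor dominant strategies answer our question.

**Proposition 1.** *Let $\varepsilon=0$ and $n>1+c$. There is a distribution for which one audit achieves BNIC in both settings, but (a) uniform auditing in the threshold setting has an equilibrium in which every unqualified agent lies, and (b) making honesty dominant in the top-$k$ setting requires at least $k/(1+c)$ audits.*

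*Proof.* Take no known features, $f(z)=z\in\{0,1\}$, $\theta=1/2$, and $\mathbb P(z=1)=p=c/((1+c)n)$. Audit a uniformly random agent among those reporting $1$. A lone liar who reports $1$ is caught with probability at least $1-np=1/(1+c)$, so the policy is BNIC.

If everyone reports $1$ in the threshold setting, lying pays $1-(1+c)/n>0$. This proves (a). At the same reported profile in the top-$k$ setting, each winner would lose by reporting $0$. Dominance requires auditing each of them with probability at least $1/(1+c)$, which proves (b). ∎

## 3 Design of Uniquely Truthful Audit Policies

Our policies share a device for removing sure-lies and pointless lies. It uses no additional budget.

**Definition 4 (Guard).** Let a *main procedure* be an audit policy for profiles without sure-lies, and let $0<\eta<1$. Its *$\eta$-guarded* version acts as follows. If there is a sure-lie, it audits only the lowest-indexed agent who made one. Otherwise, with probability $\eta$ it audits one uniformly random agent (a *spot check*), and with probability $1-\eta$ it runs the main procedure.

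We use two observations.

**(G1)** *All sure-lies are deleted.* Once agents $1,\dots,i-1$ make none, a sure-lie by $i$ is always fined, whereas honesty pays at least $0$.

**(G2)** *Under a spot check, a lie that does not raise the agent's score loses at least $c/n$ relative to honesty.* The liar is fined with probability $1/n$. Otherwise the same competitors remain under both reports, so the lie wins only if the truth does. In the threshold setting, the same holds for any lie that does not lift the agent across $\theta$.

Note also that the gross gain from a lie never exceeds $1$.

### 3.1 Threshold Allocation

Call a report in the support *suspicious* if its score is at least $\theta$ and its floor is below $\theta$. The only difficulty in this setting is dilution. We avoid it by releasing the budget gradually, so that an agent's audit probability depends only on its own report and those of lower-indexed agents. The construction and its geometric tail bound are a fractional version of the magician's algorithm of Alaei (2014).

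**Definition 5 (PACED).** Fix numbers $0\le t_1\le t_2\le\cdots$, and let $\xi_i$ indicate that the report of $i$ is suspicious. PACED audits $i$ with probability
$$
\psi_i=\xi_i\min(1,Y_i),\qquad\text{where } Y_i=t_i-\sum_{j<i}\psi_j .
$$

By induction, $Y_i\ge0$ and $\sum_{j\le i}\psi_j\le t_i$ at every profile.

**Theorem 1.** *In the threshold setting, if some policy with budget $B$ is $\varepsilon$-BNIC, then a nonadaptive policy with budget $B+\lceil1/c\rceil$ is uniquely truthful. For every $c>0$, there is an instance in which budget $B$ does not suffice.*

*Proof.* Let $p_i$ be the probability that the true type of $i$ is suspicious, and let $r=\max\{0,(1-\varepsilon)/(1+c)\}$. By (1), each suspicious report is audited with expected probability at least $r$. Hence $B\ge r\sum_ip_i$.

Run PACED on the agents with $p_i>0$, relabeled $1,\dots,n'$. If there are none, the main procedure does nothing. Choose $\gamma\in(r,1)$ with
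$$
\frac{\gamma}{1-\gamma}+\gamma\sum_{i<n'}p_i\le B+\frac1c .
$$
This is possible because the inequality is strict at $\gamma=r$.

We choose the $t_i$ so that $\mathbb E\min(1,Y_i)=\gamma$ under truthful reporting. Set $t_1=\gamma$. We have $Y_{i+1}=Z_i+\Delta_i$, where $Z_i=(Y_i-\xi_i)_+$ and $\Delta_i=t_{i+1}-t_i$. Since $Z_i\le Y_i$, a suitable $\Delta_i\in[0,1]$ exists by continuity.

We claim that
$$
\mathbb P(Y_i>y+1)\le\gamma\,\mathbb P(Y_i>y)\qquad\text{for all } y\ge0.\tag{2}
$$
This holds for $Y_1=\gamma$. If it holds for $Y_i$, then it holds for $Z_i$, because
$$
\mathbb P(Z_i>y)=(1-p_i)\mathbb P(Y_i>y)+p_i\mathbb P(Y_i>y+1).
$$
It follows for $Y_{i+1}$ when $y\ge\Delta_i$. When $y<\Delta_i$, we have $\mathbb P(Y_{i+1}>y)=1$ and $\mathbb P(Y_{i+1}>y+1)\le\mathbb E\min(1,Y_{i+1})=\gamma$. This proves (2).

Integrating (2) gives $\mathbb EY_i-\gamma\le\gamma\,\mathbb EY_i$, so $\mathbb EY_i\le\gamma/(1-\gamma)$. Therefore
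$$
t_{n'}=\mathbb EY_{n'}+\gamma\sum_{i<n'}p_i\le B+1/c,
$$
and the budget is respected at every profile.

Now guard PACED. A false report that is not suspicious gains nothing in the main procedure, so it is deleted by (G1) and (G2). Suppose agents $1,\dots,i-1$ are truthful. A suspicious lie by $i$ then pays $1-(1+c)\gamma-\varepsilon<0$ in the main procedure, whatever the later agents do. For small $\eta$ it is deleted, and induction on $i$ proves the first claim.

For the second claim, take the threshold instance of Proposition 1, with $p\in(0,1)$ now chosen so that $1-(1-p)^n=np/(1+c)$. Uniform auditing with $B=1$ checks each claimant with probability exactly $1/(1+c)$, so it is BNIC. Any policy with one audit satisfies
$$
\sum_ip\,\mathbb E[\phi_i\mid z_i=1]\le1-(1-p)^n .
$$
Some agent's claim is thus checked with probability at most $1/(1+c)$. That agent's lie is a best response to truthful opponents, so the policy is not uniquely truthful. ∎

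### 3.2 Top-$k$ Allocation

We now state the main result. Let $\kappa=1+1/c$.

**Theorem 2.** *In the top-$k$ setting, suppose that some policy $\phi$ with budget $B$ is $\varepsilon$-BNIC. Then there is a uniquely truthful sequential policy with budget at most*
$$
B'=B+36\,\kappa\sqrt{B+\min\{k,\varepsilon n\}} .
$$
*In particular, $B'=B+36\kappa\sqrt B$ when $\varepsilon=0$. There is also a uniquely truthful nonadaptive policy with budget at most $\kappa B'$.*

We have not optimized the constant. Lemma 1 identifies policies for which deterring a lone liar is enough. Lemmas 2 and 3 show that any $\varepsilon$-BNIC policy can be converted into one of them cheaply.

**Definition 6 (Ordered list).** A *list rule of size $M$* maps each profile without sure-lies to a random set of at most $M$ agents. Let $\psi_i(\mathcal A')$ be the probability that $i$ is listed. The rule is *ordered* if $\psi_i$ depends only on $X$, the report of $i$, and the reports of agents $j\prec i$.

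We define $L_i^\psi$ by the same formula as $L_i^\phi$. Disqualifying a winner promotes another agent, who may also be lying, so we must check the top of the waiting list as well.

**Definition 7 (FLOOR-FIRST).** Fix a list rule and positive integers $g$ and $\ell\ge g/c$. FLOOR-FIRST has two steps.

1. Audit the listed agents in increasing order of floor, stopping once $g$ lies have been found.
2. Call the reported ranks $k+1,\dots,k+g+\ell$ the *waiting list*. Independently choose $\ell$ of these ranks uniformly at random, and audit any agents who occupy them.

The procedure uses at most $M+\ell$ audits. When $g=M$, the stopping rule has no effect and the procedure is nonadaptive.

**Lemma 1.** *Suppose that $\psi$ is ordered and that, for some $\delta>0$,*
$$
L_i^\psi(a_i)\le\underline w_i(x_i)+\varepsilon-\delta
$$
*for all $i$ and all $a_i$ in the support. Then FLOOR-FIRST, guarded with $\eta=\delta/(2+\delta)$, is uniquely truthful.*

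*Proof.* By (G1) we may assume that there are no sure-lies. At most $g+\ell$ agents are disqualified, so an agent ranked below the waiting list never wins. An agent on the waiting list is chosen in step 2 with probability $\rho=\ell/(g+\ell)$, and
$$
(1-\rho)-c\rho\le0.\tag{3}
$$
Thus, in the main procedure, a liar's expected gross payoff is at most $\alpha_i(\mathcal A')$. A truthful agent gets at least $\alpha_i(a_i,\mathcal A'_{-i})$, since disqualifications only help it. A lie that does not raise the score therefore gains nothing in the main procedure, and by (G2) it is deleted. From now on, every reported score is at least the true score.

We delete the remaining lies by induction over the finitely many floor values. Consider a type $a_i$, and assume that every type of every agent with a lower floor is truthful. Fix a lie $a_i'$ and any true types $\mathcal A_{-i}$ with remaining reports $\mathcal A'_{-i}$. We bound both payoffs in the main procedure.

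*Honesty.* Each $j\prec i$ is truthful. Each $j\succ i$ scores above $m_i$ both in truth and in its report. The same agents therefore lie above $m_i$ in $\mathcal A_{-i}$ and in $\mathcal A'_{-i}$, and honesty pays at least
$$
\alpha_i(a_i^*,\mathcal A'_{-i})=\alpha_i(a_i^*,\mathcal A_{-i}).\tag{4}
$$

*Lying.* Because the rule is ordered, $i$ is listed with probability $\psi=\psi_i(a_i',\mathcal A_{-i})$. If listed, it is audited, since no earlier agent is lying. Its expected gross payoff is as follows.

- In the reported top $k$, it is $(1-\psi)-c\psi$.
- On the waiting list, it is at most $(1-\psi)(1-\rho-c\rho)-c\psi\le-c\psi$, by (3).
- Below the waiting list, it is $-c\psi$.

The other agents' reports only raise their scores, so $\alpha_i(\mathcal A')\le\alpha_i(a_i',\mathcal A_{-i})$. In every case the payoff is at most
$$
\alpha_i(a_i',\mathcal A_{-i})(1-\psi)-c\psi.\tag{5}
$$

The right side of (4) and the expression (5) do not involve the others' reports. Under any conjecture, their expectations are $\underline w_i(x_i)$ and $L_i^\psi(a_i')$. The net gain from lying is therefore at most
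$$
(1-\eta)(\varepsilon-\delta)+\eta-\varepsilon\le\eta-(1-\eta)\delta<0 .
$$
The lie is deleted, which completes the induction. ∎

An ordered rule cannot in general tell whether an agent wins, although auditing a winner deters more than auditing a loser. The next lemma bounds this loss. Call agent $i$ *pivotal* at $\mathcal A$ if $\alpha_i(\mathcal A)=1$ and $\alpha_i(a_i^*,\mathcal A_{-i})=0$. Let $N=N(\mathcal A)$ be the number of pivotal agents. Clearly $N\le k$. Taking expectations in (1) and summing over $i$ gives
$$
\mathbb EN\le(1+c)B+\varepsilon n.\tag{6}
$$

Let $\mathcal A^{(i)}$ be obtained from $\mathcal A$ by keeping $X$ and $z_i$, and independently redrawing every other $z_j$ from $D_j$ conditional on $x_j$.

**Lemma 2.** $\displaystyle\sum_i\mathbb P\big(\alpha_i(\mathcal A^{(i)})=1,\ \alpha_i(\mathcal A)=0\big)\le3+\sqrt{2\,\mathbb EN}.$

*Proof.* By Jensen's inequality it suffices to prove the bound conditional on $X$, which we fix throughout. Let $y$ be the largest possible score such that, with probability at least $1/2$, at least $k+1$ agents score $y$ or more. It exists because $k<n$. Put $K=|\{j:s_j\ge y\}|$.

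Let $W_i=\mathbb E[\alpha_i(\mathcal A)\mid X,a_i]$. Given $a_i$, the $i$th event has probability
$$
W_i(1-W_i)\le\min(W_i,1-W_i)\le\mathbb P\big(\alpha_i(\mathcal A)\ne\mathbf 1[s_i\ge y]\,\big|\,a_i\big).
$$
The set of winners and the set $\{j:s_j\ge y\}$ are nested. The sum in the lemma is therefore at most $\mathbb E|K-k|$.

At most one agent can score exactly $y$, so the maximality of $y$ gives $\mathbb P(K\ge k+2)<1/2$. Hence $k+1$ is a median of $K$. A median minimizes mean absolute deviation, so with $\sigma^2=\operatorname{Var}K$,
$$
\mathbb E|K-(k+1)|\le\mathbb E|K-\mathbb EK|\le\sigma.\tag{7}
$$

Let $F=|\{j:m_j\ge y\}|$, which is determined by $X$. When $K\ge k+1$, every winner with floor below $y$ is pivotal, and there are at least $k-F$ such winners. Thus $k-F\le2\,\mathbb EN$. Moreover, $K-F$ is a sum of independent indicators. Using (7),
$$
\sigma^2\le\mathbb EK-F\le k+1-F+\sigma\le2\,\mathbb EN+1+\sigma .
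$$
It follows that $\sigma\le2+\sqrt{2\,\mathbb EN}$. Finally, $\mathbb E|K-k|\le1+\sigma$ by (7). ∎

We now build the list. Its first part imitates $\phi$ on simulated profiles. Its second part repairs the deterrence that the imitation loses. Put
$$
Q=B+\min\{k,\varepsilon n\},\qquad \tau=\lceil4\kappa\rceil,\qquad R=\lceil34\kappa\sqrt Q\,\rceil .
$$

**Definition 8 (RESAMPLE).** The *nomination step* at a profile $\mathcal A$ is the following. Independently for each $i$, draw $\mathcal A^{(i)}$, and set $\nu_i=1$ with probability $\phi_i(\mathcal A^{(i)})$ and $\nu_i=0$ otherwise. Let $q_i$ indicate that $i$ is among the first $B$ agents with $\nu_i=1$, in floor order. Define the *shortfall*
$$
d_i=\frac{\big((\alpha_i(\mathcal A^{(i)})+c)\,\nu_i-(\alpha_i(\mathcal A)+c)\,q_i\big)_+}{1+c}\in[0,1].
$$
Given the reports, RESAMPLE proceeds as follows.

1. Run the nomination step on the reported profile, and list the agents with $q_i=1$.
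2. For each $i$, perform $\tau$ independent trials. In each trial, keep the report of $i$, draw entirely new types for the other agents, run the nomination step, and *flag* $i$ with probability $d_i$. Independently, also flag $i$ with probability $1/n$.
3. Add to the list the first $R$ flagged agents in floor order.

**Lemma 3.** *RESAMPLE is an ordered list rule of size $B+R$, and it satisfies the hypothesis of Lemma 1 with $\delta=c/(4n)$.*

*Proof.* Apart from independent randomness, $\nu_j$ depends only on $X$ and the report of $j$, and the flag of $j$ depends only on the report of $j$. Both truncations follow the floor order, so the rule is ordered. In the rest of the proof the profile is drawn from the prior.

*Loss from imitation.* Let $\mu_i=\mathbb E[d_i\mid a_i]$ and $L_i^q=\mathbb E[\alpha_i(\mathcal A)-(\alpha_i(\mathcal A)+c)q_i\mid a_i]$. Given $a_i$, the profiles $\mathcal A^{(i)}$ and $\mathcal A$ have the same distribution. Hence, by (1),
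$$
L_i^q\le L_i^\phi+(1+c)\mu_i\le\underline w_i+\varepsilon+(1+c)\mu_i.\tag{8}
$$

*Number of flags.* Since $q_i\le\nu_i$,
$$
d_i\le\frac{\big(\alpha_i(\mathcal A^{(i)})-\alpha_i(\mathcal A)\big)_+}{1+c}+(\nu_i-q_i).
$$
Given $X$, the $\nu_i$ are independent. Their sum $T$ has conditional mean $\sum_i\mathbb E[\phi_i(\mathcal A)\mid X]\le B$, and so has conditional variance at most $B$. Thus
$$
\mathbb E\sum_i(\nu_i-q_i)=\mathbb E(T-B)_+\le\tfrac12\,\mathbb E\big|T-\mathbb E[T\mid X]\big|\le\tfrac12\sqrt B .
$$
By (6) and $N\le k$, we have $\mathbb EN\le(1+c)Q$. Lemma 2 now gives
$$
\sum_i\mathbb E\mu_i\le3+\sqrt{2Q}+\tfrac12\sqrt B\le5\sqrt Q .
$$

Given $a_i$, agent $i$ is flagged with probability
$$
e_i=1-(1-1/n)(1-\mu_i)^\tau\in[\,1/n,\ 1/n+\tau\mu_i\,].
$$
The flags are independent, and $\tau\le5\kappa$. Their number therefore has mean and variance at most $1+25\kappa\sqrt Q\le26\kappa\sqrt Q$. Let $E_i$ be the event that fewer than $R$ agents other than $i$ are flagged. It is independent of $a_i$, and Chebyshev's inequality gives
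$$
1-\mathbb P(E_i)\le\frac{26\kappa\sqrt Q}{(8\kappa\sqrt Q)^2}\le\frac1{2\kappa}=\frac{c}{2(1+c)}.\tag{9}
$$

*Repair.* Agent $i$ is listed if $q_i=1$, or if it is flagged and $E_i$ occurs. Given $a_i$, its flag is independent of $(\alpha_i(\mathcal A),q_i,E_i)$. Also,
$$
\mathbb E[(\alpha_i(\mathcal A)+c)(1-q_i)\mid a_i]=L_i^q+c .
$$
By (9), restricting this expectation to $E_i$ lowers it by at most $c/2$. Therefore
$$
L_i^\psi\le L_i^q-e_i\big(L_i^q+c/2\big)=(1-e_i)L_i^q-e_ic/2 .
$$
The inequality $(1-\mu_i)^\tau(1+\tau\mu_i)\le1$ implies $(1-e_i)\mu_i\le e_i/\tau$. Combining this with (8), and using $\underline w_i+\varepsilon\ge0$ and $(1+c)/\tau\le c/4$, we obtain
$$
L_i^\psi\le\underline w_i+\varepsilon+\frac{e_ic}4-\frac{e_ic}2\le\underline w_i+\varepsilon-\frac c{4n}.\qquad∎
$$

*Proof of Theorem 2.* Apply Lemma 1 to RESAMPLE, which has size $M=B+R$. With $g=1$ and $\ell=\lceil1/c\rceil\le\kappa$, the budget is at most $B+34\kappa\sqrt Q+1+\kappa\le B'$. With $g=M$ and $\ell=\lceil M/c\rceil$, the policy is nonadaptive and its budget is at most $\kappa(M+1)\le\kappa B'$. ∎

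**Remark 1.** The stopping rule is needed only to limit promotions. If forfeited resources are left unassigned, the proof of Lemma 1 applies with neither a stopping rule nor a waiting list. A nonadaptive policy then achieves $B'$.

**Remark 2.** The policy never computes a probability such as $\mu_i$. It runs $\phi$ on $O(\kappa n^2)$ simulated profiles. Beyond that, it needs samples from $D_i$ and $D_i(\cdot\mid x_i)$, and the ability to evaluate scores, floors and membership in the support. Its guarantee is nevertheless exact. By contrast, computing the smallest achievable $\varepsilon$ is #P-hard (Estornell, Das, and Vorobeychik 2021).

## 4 Scope of the Guarantee

One might suspect that a suitable priority order makes uniqueness cheap under any reasonable allocation rule. We first show that this is false. We then give two variants of the model in which the floor order yields further guarantees.

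### 4.1 A Lower Bound for General Rules

Consider the rule that denies the resource exactly to those agents whose reported score is at least $3/4$ below the mean of all submitted scores. Like top-$k$ allocation, it is increasing in an agent's own score and decreasing in the others' scores.

**Theorem 3.** *Under this rule, let scores be uniform on $\{0,1\}$, with no known features and $\varepsilon=0$. For all large $n$ divisible by $4$, one audit achieves BNIC. However, every uniquely truthful policy, even a sequential one, needs more than $n/(8(1+c))$ audits.*

*Proof.* Audit one uniformly random agent. A true $1$ has nothing to gain. A true $0$ obtains $1-(1+c)/n$ by lying, and at least $1-e^{-n/8}$ by honesty, by Hoeffding's inequality. The policy is therefore BNIC for large $n$.

Now take any uniquely truthful policy. Let $S$ contain the $n/4$ agents whose lie from $0$ to $1$ is deleted earliest, with ties broken arbitrarily. Consider the behavior in which the members of $S$ are truthful and all other agents report $1$. For each $i\in S$, this is an admissible conjecture in the round in which its lie is deleted.

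Under that conjecture, reporting $0$ pays nothing. The deletion thus requires that a report of $1$ by $i$ be audited with probability more than $1/(1+c)$. This probability is the same when the report is true, which happens with probability $1/2$. Summing over $S$, the expected number of audits under this behavior exceeds $n/(8(1+c))$. ∎

### 4.2 Inexpensive Special Cases

The rule above has no analogue of (4): an agent's guaranteed payoff depends on how far above it the others are. The following class excludes this.

**Definition 9 (Rank-based).** An allocation rule is *rank-based* if
$$
\alpha_i(\mathcal A)=G_i\big(X,s_i,\{j:s_j>s_i\}\big)\in[0,1],
$$
where $G_i$ is nondecreasing in $s_i$ and nonincreasing in the set.

The class includes threshold and top-$k$ allocation. It also includes assigning units of different quality in score order, and greedy selection under matroid constraints such as regional quotas.

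For these rules the overhead becomes constant if the principal can change the reporting process. Suppose that each agent submits a report $a_i'$ and a *sealed statement* $\hat a_i$, both restricted to the support given $x_i$. Only reports determine the allocation. An audited agent with a false report forfeits its resource, which is not reassigned. An audited agent pays $c$ if its statement is false, and $c-\beta$ if only its report is false. Here $\beta\in(0,c/n)$ is arbitrary, so the maximum fine is unchanged. Eliciting a type with a small incentive and using it only against others follows Abreu and Matsushima (1992). The discount is in the spirit of Kaplow and Shavell (1994).

**Theorem 4.** *For any rank-based rule, suppose that some policy $\phi$ with budget $B$ is $\varepsilon$-BNIC. With sealed statements, there is a nonadaptive policy with budget $B+2$ under which only true reports and true statements are rationalizable.*

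*Proof.* Audit $i$ with probability
$$
\psi_i=\frac1n+\Big(1-\frac1n\Big)\,\phi_i(a_i',\hat{\mathcal A}_{-i})\,\mathbf 1[a_j'=\hat a_j\text{ for all }j\prec i].
$$
For agents before the first discrepancy in floor order, $\phi$ is evaluated at the common profile $\hat{\mathcal A}$, so these terms total at most $B$. The first discrepant agent contributes at most $1$, and later agents contribute nothing. Including the terms $1/n$, we have $\sum_i\psi_i\le B+2$.

An agent's statement affects neither its allocation nor its audit probability, which is at least $1/n$. False statements are therefore strictly dominated. So are false reports that do not raise the score.

Now induct on floors. If all $j\prec i$ are truthful, the set of agents above $m_i$ is the same as under truthful reporting. Honesty then pays at least $\underline w_i(x_i)$. Exaggeration by the others only lowers the allocation of $i$, and their statements are true. The gross payoff of a lie $a_i'$ is thus at most
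$$
\Big(1-\frac1n\Big)L_i^\phi(a_i')-\frac cn+\beta<\underline w_i(x_i)+\varepsilon,
$$
by (1). The lie is deleted. ∎

Finally, we return to top-$k$ allocation with ordinary reports and give a policy that uses only the supports of the distributions. Types may now be arbitrarily correlated. Floors and sure-lies refer to the marginal supports, and conjectures must agree with the prior conditional on the agent's type.

**Definition 10 (PIVOT).** Given a positive integer $M$, let $J$ be the largest integer strictly below $(1+c)M$. Among the agents who are pivotal at the reported profile, take the first $J$ in floor order, and list each with probability $M/J$.

**Theorem 5.** *Suppose that $\mathbb P(N(\mathcal A)\ge J\mid a_i)\le\varepsilon<1$ for every agent $i$ and type $a_i$. Run FLOOR-FIRST with the PIVOT list, $g=1$ and $\ell=\lfloor1/c\rfloor+1$. When guarded with a small $\eta$ depending only on $M$ and $c$, this policy is uniquely truthful with budget $M+\ell$.*

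*Proof.* As in Lemma 1, sure-lies and lies that do not raise the score are deleted first. Induct on floors, and consider an upward lie by $i$ when all $j\prec i$ are truthful.

Suppose that some $j\prec i$ is pivotal at $\mathcal A'$. It also wins at $\mathcal A$, since the others' true scores are no higher. By (4) applied to $j$, its minimum type also loses at $\mathcal A$. Hence $j$ is pivotal at $\mathcal A$. On the event $N(\mathcal A)<J$, fewer than $J$ agents pivotal at $\mathcal A'$ therefore precede $i$.

On that event there are three cases.

- If honesty places $i$ in the top $k$ against $\mathcal A'_{-i}$, or the lie ranks below the waiting list, then the lie cannot improve its allocation and risks a spot check.
- If the lie ranks on the waiting list, the main procedure catches it with probability at least $\ell/(\ell+1)>1/(1+c)$.
- Otherwise $i$ is pivotal at $\mathcal A'$, and the main procedure catches it with probability $M/J>1/(1+c)$.

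For small $\eta$, the expected gross gain is strictly negative in each case. On the complementary event, which has probability at most $\varepsilon<1$, the gross gain is at most $1$. The net gain is therefore negative. ∎

By (6), with independent types every $\varepsilon$-BNIC policy needs at least $(\mathbb EN-\varepsilon n)/(1+c)$ audits. PIVOT is thus nearly optimal when $N$ is sharply concentrated and $\varepsilon n$ is small relative to $\mathbb EN$.

## 5 Conclusion

For threshold and top-$k$ allocation, the budget that makes honesty an equilibrium is, to leading order, also the budget that makes it the only rationalizable behavior. In the top-$k$ case this rests on auditing in the order of floors, which the agency can read from its own records. Any incentive compatible policy, however it was found, can be converted by simulation.

Several questions remain. We have no lower bound matching the $\sqrt B$ term for ordinary reports, and Theorem 4 suggests that it may be improvable. We do not know whether the factor $1+1/c$ is necessary for nonadaptive audits when forfeited resources are reassigned. Our proofs also use finite type spaces and a tie-breaking order announced in advance. Finally, when programs rank applicants by different scores, as in school choice, there is no common floor order, and the cost of uniqueness is unknown.
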